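# Normalisability of information field theories with local response: a non-perturbative criterion and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-linear information field theory (IFT) survives the removal of its small-scale cutoff without counterterms. The signal is Gaussian, possibly of unbounded variance. It is observed through a local response in white noise and truncated by discarding independent shells of scales. We prove that the truncated evidence and posterior, evaluated on the untruncated data, approach the exact ones in relative entropy whenever two explicit series of prior moments converge. This holds at every noise level, and in cases where no continuum likelihood exists. The criterion reaches the true threshold in two models on the $d$-dimensional torus. 1) The log-normal response $:\!e^{bs}\!:$ to a scale-invariant signal is normalisable for $0<b<b_c=(\sqrt2-1)\sqrt d$. For $b_c<b<\sqrt{2d}$ the noisy data determine the signal exactly, however strong the noise. 2) For a signal covariance of order $|x|^{-2\Delta}$ with $0\le\Delta<d/(2p)$, a Wick polynomial response of degree $p\ge2$ is normalisable if and only if $\Delta<d/(4p)$. This covers the scale-invariant $f_{\rm nl}$ model at any coupling. The information on each Fourier mode stays finite for $\Delta<d/(4p-4)$. From that value on, the data determine a Wick square of the shifted signal exactly, and for $p=3$ the signal itself.

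## I. INTRODUCTION

### A. Motivation

Enßlin, Frommert and Kitaura [1] formulated Bayesian inference on a field as a statistical field theory. They expected that this theory needs no ultraviolet renormalization, because its Hamiltonian is the logarithm of a normalised probability. They also expected different discretisations to agree as the resolution grows. They checked one loop diagram for a signal of bounded variance, and left a general proof of normalisability open (Sec. IV B of [1]).

The difficult case is unbounded variance, which already occurs for an exactly scale-invariant potential. Let $s_M$ be the truncated signal, $\sigma_M^2$ its variance, and $R_M=s_M^2-\sigma_M^2$ the response. With white noise, the Hamiltonian contains

$$R_M^2=\;:\!s_M^4\!:+\,4\sigma_M^2:\!s_M^2\!:+\,2\sigma_M^4 .$$

A quantum field theory would subtract the last two terms, which diverge. IFT has to keep them. Moreover, the limiting response is not square integrable, so there is no limiting likelihood for the truncated ones to converge to.

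We show that the expectation of [1] nevertheless holds for a large class of such theories, non-perturbatively. We also locate its failure. Beyond a threshold, the smallest scales of the data carry infinite information about the largest scales of the signal.

### B. Overview of the work

Sec. II defines the data model and normalisability. Sec. III contains the main tool: one shell of the signal can be integrated out at the price of a slightly higher noise level. These prices can be made summable, and Sec. IV uses this to prove the general criterion (Theorem 1).

Secs. V and VI treat the two responses of [1], log-normal and polynomial, for power-law signals on the torus. Both are taken with white Gaussian noise, whereas the log-normal example of [1] has Poisson noise. Theorems 2 and 3 give the following phases, which do not depend on the noise level. Here $u$ is $s$ plus a known constant.

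| Response | Normalisable | Not normalisable, finite information per mode | Not normalisable, exact recovery |
|---|---|---|---|
| $:\!e^{bs}\!:$, $\Delta=0$ | $0<b<b_c$ | | $b_c<b<\sqrt{2d}$: $s$ |
| degree $p\ge2$ | $0\le\Delta<\frac d{4p}$ | $\frac d{4p}\le\Delta<\frac d{4p-4}$ | $\frac d{4p-4}\le\Delta<\frac d{2p}$: $:\!u^2\!:$, and $s$ if $p=3$ |

The point $b=b_c$ is not decided. Sec. VII summarizes, and Appendix A lists notation and the standard facts we use.

### C. Previous works

#### 1. Bayesian inverse problems

Well-posedness and discretisation invariance in function space are well developed [2–4]; see [5, 6] for recent treatments. To our knowledge, the non-linear results there start from a likelihood. With Gaussian noise, this means finitely many data or a response in the Cameron–Martin space of the noise. Our examples have neither property. For a linear response, absolute continuity of the data is settled by the Feldman–Hájek theorem [7].

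Shamov [8] calls a generalized random field a *randomized shift* if its sum with an independent Gaussian noise has a law absolutely continuous with respect to that of the noise. Theorem 1 gives a checkable sufficient condition for this.

#### 2. Inference in statistical field theory

Nahum and Jacobsen [9] study measured critical systems by replica renormalization. Garban and Sepúlveda [10] prove a reconstruction transition for a lattice free field observed modulo a period. Those transitions concern large distances and are tuned by the measurement strength. Ours concern short distances and do not depend on the noise level.

#### 3. Multiplicative chaos

The log-normal response is Kahane's Gaussian multiplicative chaos [11, 12]. Without noise it determines the field [13, 14], through the logarithm of local masses minus a deterministic constant. Our estimator in Sec. V C adapts that idea to local maxima. A quadratic statistic related to those of Sec. VI C was used for imaginary chaos in [15].

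At $b_c$ the chaos has the same Hölder regularity as white noise. In parabolic dimension four, the same number is the threshold $2\sqrt2-2$ in Garban's work on Liouville dynamics [16].

#### 4. Methods

We use the relation between information and mean square error [17] and the Gaussian covariance identity [18]. It is also a familiar principle that added Gaussian noise turns a transport bound into an entropy bound [19]. The new step is to apply this principle to posterior means, shell by shell, so that the estimates close.

## II. CONCEPTS

### A. Signal, response and noise

Let $\Omega$ be a compact metric space with a finite measure $dx$ of total volume $V$. The *shells* $\psi_1,\psi_2,\dots$ are independent, centred, continuous Gaussian fields on $\Omega$ with covariances $c_j$. We put

$$s_j=\psi_1+\dots+\psi_j,\qquad v_j=\sup_x c_j(x,x),\qquad \varepsilon_j^2=\sup_x\int c_j(x,y)^2\,dy .$$

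Let $\mathcal F_j$ be generated by the first $j$ shells, and write $E_j=E[\,\cdot\,|\mathcal F_j]$.

A *local response* is a sequence of functions $r_j(x,z)$ with

$$r_{j-1}(x,z)=E\,r_j(x,z+\psi_j(x)).\tag{1}$$

We assume that $r_j$ and its $z$-derivatives $r_j'$, $r_j''$ are continuous and bounded by $C_je^{C_j|z|}$. Put $R_j(x)=r_j(x,s_j(x))$, and define $R_j'$, $R_j''$ likewise. By (1), all three are martingales in $j$.

Fix an orthonormal basis $(e_a)$ of $L^2(\Omega)$. We assume that each $R_j(e_a)$ converges in $L^1$ to a limit $R(e_a)$. The data are the coefficients of

$$Y=R+\xi,\tag{2}$$

where $\xi$ is an independent white noise of variance $N>0$. Its law is denoted by $\mathcal N$. The field $R$ need not be a function.

Then $R_j=E[Y|s_j]$, which is how [1] defines the response to the signal $s_j$. So the Wick ordering in (1) is fixed by the data model.

### B. Normalisability

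The theory truncated at shell $M$ has likelihood and evidence

$$L_M=\exp\Big\{\frac1N\Big[Y(R_M)-\frac12\int R_M^2\,dx\Big]\Big\},\qquad Z_M[Y]=\int L_M\,dP(\psi_{\le M}),\tag{3}$$

relative to $\mathcal N$. Nothing is subtracted from $\int R_M^2$. This theory describes the law $Q_M$ of $(\psi_{\le M},R_M+\xi)$. The true law of $(\psi_{\le M},Y)$ is denoted by $P_M$.

**Definition.** The theory is *normalisable* if $\mathcal D_M:=\mathrm{KL}(P_M\|Q_M)\to0$.

By the chain rule,

$$\mathcal D_M=\mathrm{KL}\big(P_Y\,\|\,Z_M\mathcal N\big)+E\,\mathrm{KL}\big(P_M(\cdot|Y)\,\|\,Q_M(\cdot|Y)\big).\tag{4}$$

With Pinsker's inequality, normalisability therefore has three consequences.

1. The data have a density $Z$ with respect to $\mathcal N$, and $Z_M\to Z$ in $L^1(\mathcal N)$.
2. On the true data, the total variation distance between the truncated posterior and the exact posterior of the retained shells tends to zero in mean.
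3. If $s_M(h)\to s(h)$ in probability, the truncated posterior mean of any bounded Lipschitz function of $s_M(h)$ converges to the exact one for $s(h)$. So all normalisable truncations of one model have the same limit.

If instead $P_Y$ is singular with respect to $\mathcal N$, then $\mathcal D_M=\infty$ for every $M$ and every choice of shells.

Relative entropy cannot increase under a signal-independent random transformation of the data. Bounds on $\mathcal D_M$ thus persist under masks, beams, binning of the data and additional noise.

## III. BASIC FORMALISM

### A. The size of a posterior mean

Fix an auxiliary cutoff $n$; all estimates will be uniform in it. Let the $W_t(e_a)$ be independent standard Brownian motions, independent of the shells, and put $Y_t=R_n+W_t$. For $\mathcal F_n$-measurable $\Phi$ define the seminorm

$$\|\Phi\|_{M,t,q}=\big\|E[\Phi\,|\,\mathcal F_M,Y_t]\big\|_q .$$

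By Jensen's inequality it is at most $\|\Phi\|_q$, non-decreasing in $M$ and $q$, and non-increasing in the noise level $t$.

### B. Integrating out one shell

Let $X=(\psi_j(x_1),\psi_j(x_2))$ and $\Phi=g(X)$. The $C^1$ function $g$ may also depend on finitely many values of earlier shells. We assume that $g$ and its gradient grow at most exponentially in all arguments. Define

$$U_i=\int_0^1E'\big[\partial_ig\big(\rho X+\sqrt{1-\rho^2}\,X'\big)\big]\,d\rho,\tag{5}$$

where $E'$ averages over an independent copy $X'$ of $X$. Then $U_i$ is $\mathcal F_j$-measurable, and $\|U_i\|_q\le\|\partial_ig(X)\|_q$ for $1\le q\le\infty$.

**Lemma 1.** For $M<j\le n$, $2\le q<\infty$ and $t,\delta>0$,

$$\|\Phi-E_{j-1}\Phi\|_{M,t+\delta,q}\le\sqrt{q/\delta}\;\varepsilon_j\sum_i\sup_y\|U_iR_n'(y)\|_{M,t,q}.$$

*Proof.* Let $w$ be a bounded function of $\psi_{\le M}$ and of finitely many coefficients of $Y_{t+\delta}$, smooth in the latter with bounded gradient $\nabla w\in L^2(\Omega)$. Shifting $\psi_j$ in a direction $h$ changes $R_n$ at the rate $hR_n'$. The covariance identity (A1), applied to $\psi_j$ with all other variables fixed, gives

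$$E[(\Phi-E_{j-1}\Phi)\,w]=\sum_iE\big[U_i\,\langle c_j(x_i,\cdot)R_n',\nabla w\rangle\big].$$

Write $Y_{t+\delta}=Y_t+\zeta$, where $\zeta$ is a white noise of variance $\delta$, independent of the shells and of $Y_t$. Put

$$f(y)=\sum_ic_j(x_i,y)\,E[U_iR_n'(y)\,|\,\mathcal F_M,Y_t].$$

The gradient $\nabla w$ is a function of $(\psi_{\le M},Y_t,\zeta)$. We condition on these variables and then integrate by parts in $\zeta$:

$$E[(\Phi-E_{j-1}\Phi)\,w]=E\langle f,\nabla w\rangle=\delta^{-1}E[\zeta(f)\,w].\tag{6}$$

Given $f$, the variable $\zeta(f)$ is centred Gaussian with variance $\delta\|f\|_{L^2}^2$. Since $q\ge2$, Minkowski's inequality gives

$$\|\zeta(f)\|_q\le\sqrt{q\delta}\,\Big(\int\|f(y)\|_q^2\,dy\Big)^{1/2}\le\sqrt{q\delta}\;\varepsilon_j\sum_i\sup_y\|U_iR_n'(y)\|_{M,t,q}.$$

The functions $w$ are dense in $L^{q/(q-1)}$ of the $\sigma$-field generated by $\mathcal F_M$ and $Y_{t+\delta}$. The claim follows by duality. ∎

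The gain is the factor $\varepsilon_j$. It is small for a shell of short correlation length, even when the shell's variance is not.

### C. Relative entropy

**Lemma 2.** $\displaystyle \mathcal D_M\le\frac V{2N}\,\liminf_{n\to\infty}\,\sup_x\|R_n(x)-R_M(x)\|_{M,N,2}^2 .$

*Proof.* Condition on $\mathcal F_M$ and apply (A2) to finitely many coefficients of $R_n-R_M$. For $t\ge N$, the expectation in (A2), averaged over $\mathcal F_M$, is at most $V\sup_x\|R_n(x)-R_M(x)\|^2_{M,N,2}$. This follows from Jensen's and Bessel's inequalities. Now let the number of coefficients, and then $n$, tend to infinity, and use lower semicontinuity of relative entropy. ∎

## IV. NORMALISABILITY OF INTERACTING THEORIES

### A. General criterion

Let $A_j(x)=\max(|R_j'(x)|,|R_j''(x)|)$. For any choice of levels $\lambda_j>0$, put

$$\eta_j^2=\varepsilon_j^2\,\sup_xE\big[A_j^2\min(A_j,\lambda_j)^2\big]+v_j\,\sup_xE\big[A_j^2\,1_{A_j>\lambda_j}\big].\tag{7}$$

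The expectations are one-dimensional Gaussian integrals over the prior.

**Theorem 1.** In the setting of Sec. II A, suppose that for some levels $\lambda_j$

$$\Lambda:=\sum_jj\,\varepsilon_j\lambda_j<\infty\qquad\text{and}\qquad\sum_jj\,\eta_j<\infty .$$

Then the theory is normalisable for every $N>0$. With $K=1+3/\sqrt N$,

$$\mathcal D_M\le\frac V{2N}\Big(Ke^{K\Lambda}\sum_{j>M}j\,\eta_j\Big)^2\qquad\text{for all }M\ge0.\tag{8}$$

### B. Flow through the shells

*Proof of Theorem 1.* Assign to shell $j$ the noise level $t_j=N/(j+1)$, so that $t_{j-1}-t_j\ge N/(2j^2)$. For $M\le n$ define

$$\beta_M=\max_{G\in\{R,R'\}}\ \sup_x\|G_n(x)-G_M(x)\|_{M,t_M,2}.$$

Fix $G$, $x$ and $j\le n$, and write $G_j(x)=g(s_j(x))$. By (1),

$$G_j(x)-G_{j-1}(x)=g(s_j(x))-E_{j-1}\,g(s_j(x)).$$

Split $g=g_1+g_2$, where $g_1'$ is $g'$ clipped to $[-\lambda_j,\lambda_j]$. At the argument $s_j(x)$,

$$|g_1'|\le\min(A_j,\lambda_j),\qquad|g_2'|\le A_j1_{A_j>\lambda_j}.$$

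The Gaussian Poincaré inequality in $\psi_j(x)$ gives $\|g_2-E_{j-1}g_2\|_2\le\eta_j$.

For $g_1$ we use Lemma 1 with a single point. The variable $U$ of (5) satisfies $|U|\le\lambda_j$ and $EU^4\le E\min(A_j(x),\lambda_j)^4$. We obtain

$$\|g_1-E_{j-1}g_1\|_{j-1,t_{j-1},2}\le\frac{2j}{\sqrt N}\,\varepsilon_j\,\sup_y\|UR_n'(y)\|_{j,t_j,2}.$$

Write $R_n'=(R_n'-R_j')+R_j'$. Since $U$ is $\mathcal F_j$-measurable and bounded,

$$\|UR_n'(y)\|_{j,t_j,2}\le\lambda_j\beta_j+\|UA_j(y)\|_2 .$$

Distinguishing whether $A_j(y)\le|U|$ or not, we have

$$U^2A_j(y)^2\le U^4+A_j(y)^2\min(A_j(y),\lambda_j)^2 .$$

Hence $\varepsilon_j\|UA_j(y)\|_2\le\sqrt2\,\eta_j$. Altogether,

$$\|G_j(x)-G_{j-1}(x)\|_{j-1,t_{j-1},2}\le Kj\,(\varepsilon_j\lambda_j\beta_j+\eta_j).$$

For $M<j$ this seminorm dominates $\|\cdot\|_{M,t_M,2}$. Summing over $j$ gives the closed inequality

$$\beta_M\le T_M:=\sum_{j=M+1}^nKj\,(\varepsilon_j\lambda_j\beta_j+\eta_j).\tag{9}$$

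Thus $T_n=0$ and $T_{j-1}\le(1+Kj\varepsilon_j\lambda_j)T_j+Kj\eta_j$. Iteration yields $\beta_M\le Ke^{K\Lambda}\sum_{j>M}j\eta_j$, uniformly in $n$. Since $t_M\le N$, Lemma 2 gives (8). ∎

### C. The continuum theory

The proof needs neither small couplings nor a convex Hamiltonian. The volume enters (8) only as a prefactor, apart from the local quantities $\varepsilon_j$ and $\eta_j$. A direct comparison of likelihoods would give only $\mathcal D_M\le E\|R-R_M\|_{L^2}^2/(2N)$, which is infinite in all examples below.

In fact the limit may have no Hamiltonian. Suppose a normalisable theory has $R\notin L^2$ almost surely, as in Theorem 2(a). Given the signal, the law of $Y$ is singular with respect to $\mathcal N$, by the Cameron–Martin theorem. Yet $P_Y\ll\mathcal N$. The joint law is therefore singular with respect to the product of its marginals, and the posterior is almost surely singular with respect to the prior.

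### D. Power-law signals

From now on $\Omega=\mathbb R^d/\mathbb Z^d$ and $(e_a)$ is the real Fourier basis. Let $\chi\ge0$ be a smooth, radial, positive definite function, supported in $|x|\le1/4$, with $\chi(0)=1$. For $0\le\Delta<d/2$ the signal has covariance

$$S(x)=\int_0^\infty e^{2\Delta\tau}\chi(e^\tau x)\,d\tau .\tag{10}$$

Its power spectrum is $P(k)\asymp(1+|k|)^{2\Delta-d}$. Near the origin, $S(x)\asymp|x|^{-2\Delta}$ if $\Delta>0$. In the scale-invariant case $\Delta=0$, $S(x)=\log(1/|x|)+O(1)$.

We consider two truncations:

- *Position-space shells* have as covariance the part $j-1\le\tau\le j$ of (10).
- *Fourier shells* consist of the modes with $e^{j-1}\le1+|k|<e^j$.

For both, with $\sigma_j^2=Es_j(x)^2$,

$$v_j\lesssim e^{2\Delta j},\qquad\varepsilon_j\lesssim e^{(2\Delta-d/2)j},\qquad\sigma_j^2\asymp e^{2\Delta j}\ \ (\Delta>0),\qquad\sigma_j^2=j+O(1)\ \ (\Delta=0).\tag{11}$$

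## V. LOG-NORMAL RESPONSE

### A. Data model

Let $\Delta=0$ and $R_j=\exp(bs_j-b^2\sigma_j^2/2)$ with $0<b<\sqrt{2d}$. The limit $R=\;:\!e^{bs}\!:$ is a singular random measure, the same for both truncations (A4).

**Theorem 2.** Let $b_c=(\sqrt2-1)\sqrt d$ and let $N>0$ be arbitrary.

(a) If $0<b<b_c$, both truncations are normalisable, and $\mathcal D_M\le Ce^{-cM}$ for some $C,c>0$.

(b) If $b_c<b<\sqrt{2d}$, then $s$ is almost surely a measurable function of $Y$, and $P_Y$ is singular with respect to $\mathcal N$.

### B. Weak bias

*Proof of (a).* Take $\lambda_j=e^{(d/2-a)j}$ with small $a>0$. Then $\varepsilon_j\lambda_j\lesssim e^{-aj}$, so $\Lambda<\infty$. We have $A_j\lesssim R_j$, and for $2\le q\le4$,

$$\eta_j^2\lesssim(\varepsilon_j^2\lambda_j^{4-q}+\lambda_j^{2-q})\,EA_j^q\lesssim\exp\Big\{j\Big[\frac{q(q-1)b^2}2-(q-2)\Big(\frac d2-a\Big)\Big]\Big\}.$$

For $q=2+\sqrt2$ one has $(q-2)/(q(q-1))=(\sqrt2-1)^2$. The bracket is therefore negative if $b<b_c$ and $a$ is small enough. Theorem 1 applies. ∎

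### C. Strong bias and exact map making

*Proof of (b).* The statement concerns only the law of $(s,Y)$, so we may use position-space shells. Write $R=R_mR^{(m)}$, where $R^{(m)}$ is the chaos of $s-s_m$. By (10):

- $R^{(m)}$ is stationary and independent of $\mathcal F_m$;
- its restrictions to sets at mutual distance greater than $e^{-m}/4$ are independent;
- on a ball of radius $e^{-m}/4$ it is a rescaled copy of $R$.

Let $\varphi\ge0$ be smooth, of integral one and supported in $|x|\le1/4$. Put $\varphi_n(x)=e^{nd}\varphi(e^nx)$. By the Gaussian supremum bounds in (A3), there is a constant $L$ such that, with probability tending to one,

$$\sup|s_n|\le Ln,\qquad\sup|\nabla s_n|\le Le^n\sqrt n,\qquad\sup|\xi*\varphi_n|\le ne^{nd/2}.\tag{12}$$

The condition $b>b_c$ means that $b\sqrt{2d}-b^2/2>d/2$. Fix

$$d/2<\theta'<\theta<b\sqrt{2d}-b^2/2 .$$

*Step 1: peaks rise above the noise.* Let $B$ be a closed ball and $x_n$ an $\mathcal F_n$-measurable maximiser of $s_n$ on $B$. By (A4), $\liminf s_n(x_n)/n\ge\sqrt{2d}$ almost surely. On the event (12),

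$$(R*\varphi_n)(x_n)\ge e^{bs_n(x_n)-b^2n/2-bL\sqrt n}\,(R^{(n)}*\varphi_n)(x_n).$$

The last factor is almost surely positive, and its law does not depend on $n$. Hence

$$P\big(\max_BR*\varphi_n\ge e^{\theta n}\big)\to1.\tag{13}$$

*Step 2: they do so everywhere.* Let $n=\kappa J$, where the integer $\kappa\ge4$ is so large that

$$\theta(\kappa-3)-3(bL+b^2/2)\ge\theta'\kappa .$$

For a field $F$ define the local peak height

$$\Pi[F](x)=\max_{|y-x|\le e^{-2J}}(F*\varphi_n)(y).$$

Choose $O(e^{2Jd})$ grid balls of radius $e^{-2J}/2$, such that every ball of radius $e^{-2J}$ contains one of them. Each grid ball contains at least $ce^{Jd}$ balls of radius $e^{-3J}/8$ at mutual distance at least $e^{-3J}$.

The maxima of $R^{(3J)}*\varphi_n$ over these small balls are independent. By scaling and (13), each is at least $e^{\theta(n-3J)}$ with probability at least $1/2$, for large $J$. The probability that some grid ball contains no success is $O(e^{2Jd}2^{-ce^{Jd}})$. Also, (12) gives $R_{3J}\ge e^{-3J(bL+b^2/2)}$ everywhere. So with probability tending to one as $J\to\infty$,

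$$\Pi[R](x)\ge e^{\theta'n}\qquad\text{for all }x.\tag{14}$$

Together with the noise bound in (12), this already shows that $P_Y$ and $\mathcal N$ are mutually singular.

*Step 3: the peak heights trace the signal.* By (12) and (14), the noise changes $\Pi[R]$ by a factor $1+o(1)$. The field $s_J$ varies by $O(e^{-J}\sqrt J)$ within each window. So with probability tending to one, uniformly in $x$,

$$\log\Pi[Y](x)=bs_J(x)-b^2J/2+\log\Pi[R^{(J)}](x)+o(1).$$

Let $X_J(x)$ be $\log\Pi[R^{(J)}](x)$ clipped to $[-J^2,J^2]$. With probability tending to one the clipping is nowhere active, because $1\le\Pi[R]\lesssim e^{nd}R(\Omega)$ and $|s_J|\le LJ$.

The field $X_J$ is stationary, and for large $J$ its values at distance greater than $e^{-J}$ are independent. For smooth $h$ this gives $\mathrm{Var}\,X_J(h)\lesssim J^4e^{-Jd}\to0$. With the constant $\mu_J=EX_J(0)-b^2J/2$, we conclude that

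$$s(h)=\lim_{J\to\infty}\frac1b\int h(x)\big[\log\max(\Pi[Y](x),1)-\mu_J\big]\,dx\tag{15}$$

in probability. Thus every $s(e_a)$ is a function of $Y$. ∎

The map (15) does not use the value of $N$.

## VI. POLYNOMIAL RESPONSE AND $f_{\rm nl}$-THEORY

### A. Data model

Let

$$R=\sum_{m=0}^pa_m:\!s^m\!:\,,\qquad p\ge2,\quad a_p\ne0,\quad0\le\Delta<\frac d{2p}.$$

In this range $S^p$ is integrable. The Wick powers then exist as $L^2$ limits of the martingales $:\!s_j^m\!:(h)$, and they do not depend on the truncation. Put $u=s+a_{p-1}/(pa_p)$, so that the $(p-1)$-th derivative of the response is $p!\,a_pu$. The $f_{\rm nl}$ model is $R=s+f_{\rm nl}:\!s^2\!:$.

**Theorem 3.** For such a response and every $N>0$:

(a) If $\Delta<d/(4p)$, both truncations are normalisable, and $\mathcal D_M\lesssim M^{2p}e^{-(d-4p\Delta)M}$ for $M\ge1$.

(b) If $\Delta\ge d/(4p)$, then $P_Y$ is singular with respect to $\mathcal N$, so no truncation is normalisable.

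(c) If $\Delta\ge d/(4p-4)$, which requires $p\ge3$, then $:\!u^2\!:$ is almost surely a function of $Y$. For $p=3$, so is $s$.

(d) If $\Delta<d/(4p-4)$, every finite set of Fourier modes of $s$ has finite mutual information with $Y$. Moreover,

$$E\big\|E[\,:\!s^m\!:|\,Y]\big\|_{L^2}^2<\infty\qquad\text{for }1\le m\le p-1.\tag{16}$$

The fields $s$ and $:\!u^2\!:$ have infinite expected squared $L^2$ norm. So (16) rules out both recoveries in (c), and the threshold $d/(4p-4)$ is sharp for $p\ge3$.

For the scale-invariant $f_{\rm nl}$ model with $\nu$ retained Fourier modes, (a) gives an error $O((\log\nu)^4/\nu)$ in relative entropy, for every value of $f_{\rm nl}$.

### B. The normalisable phase

*Proof of (a).* For each finite $q$ we have $\|A_j\|_q\lesssim\sigma_j^{p-1}$. Take $\lambda_j=\sigma_j^{p-1}e^{aj}$ with $0<a<d/2-(p+1)\Delta$. By (11), $\varepsilon_j\lambda_j$ decays exponentially.

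The second term of (7) is at most $v_j\lambda_j^{2-q}EA_j^q$. Since $q$ is arbitrary, it decays faster than any exponential. The first term is $\lesssim\varepsilon_j^2\sigma_j^{4p-4}$. Hence $\eta_j\lesssim j^{p-1}e^{(2p\Delta-d/2)j}$, and (8) gives the claim. ∎

### C. Close pairs of data points

*Proof of (b) and (c).* Take $l=p$ for (b) and $l=p-1$ for (c). In both cases $4l\Delta\ge d$. Note also that $4\Delta<d$.

*Kernels.* For small $\ell$, choose a smooth even $K^\ell\ge0$ supported in $\ell/2<|x|<\ell$, with

$$\int K^\ell S^l=1,\qquad K^\ell\lesssim\ell^{2l\Delta-d}.$$

Then $\|K^\ell\|_{L^2}^2\lesssim\ell^{4l\Delta-d}\lesssim1$. Let $K_i$ be the average of the $K^\ell$ over $\ell=2^{-i-1},\dots,2^{-2i}$. Their supports are disjoint, so $\|K_i\|_{L^2}^2\lesssim1/i$. For smooth $h$ put

$$[F,G]_i=\iint h(x)K_i(x-y)F(x)G(y)\,dx\,dy .$$

*The noise drops out.* Let $F$ and $G$ be Wick polynomials of degree at most $p$. Since $S^p$ is integrable, $E\,F(f)^2\lesssim\|f\|_{L^2}^2$, and likewise for $G$. Also, $K_i$ vanishes near the origin, so $[\xi,\xi]_i$ is centred. Therefore $[F,\xi]_i$, $[\xi,G]_i$ and $[\xi,\xi]_i$ all have second moment $O(\|K_i\|_{L^2}^2)$, which tends to zero.

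*Terms with few contractions drop out.* Off the diagonal, Wick's theorem gives

$$F(x)G(y)=\sum_m\frac{S(x-y)^m}{m!}:\!F^{(m)}(x)\,G^{(m)}(y)\!:\,,\tag{17}$$

where $F^{(m)}$ is the $m$-th derivative of the polynomial. We claim that the terms with $m<l$ contribute $o(1)$ in $L^2$ to $[F,G]_i$. It suffices to show this for $K^\ell$ as $\ell\to0$.

Put $r=p-m$, $\omega=K^\ell S^m$ and $T=1+S$. Each monomial in the $m$-th term has at most $r$ fields at $x$ and at most $r$ at $y$. In its second moment, each pairing is bounded, for some $0\le k\le r$, by

$$[T(x-x')T(y-y')]^{r-k}\,[T(x-y')T(y-x')]^k.$$

This is at most the sum of the $r$-th powers of the two brackets. Integrating against $\omega(x-y)\omega(x'-y')$, we find that the second moment is $O(\|\omega*T^r\|_{L^2}^2)$.

Since $2r\Delta<d$, we have $(\omega*T^r)(x)\lesssim\ell^{2(l-m)\Delta}(\ell+|x|)^{-2r\Delta}$. Therefore

$$\|\omega*T^r\|_{L^2}\lesssim\big(\ell^{2(l-m)\Delta}+\ell^{d/2-2(p-l)\Delta}\big)\log(1/\ell)\to0,$$

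because $m<l$, $p-l\le1$ and $0<4\Delta<d$.

*The limits.* For $l=p$ and $h=1$ we obtain $[Y,Y]_i\to p!\,a_p^2\ne0$, while $[\xi,\xi]_i\to0$. This proves (b).

Now let $l=p-1$. The term $m=p$ of (17) contributes a deterministic constant $C_i$. In the term $m=p-1$, the kernel $K_iS^{p-1}$ is an approximate identity. The map $z\mapsto\int h(x):\!u(x)u(x+z)\!:dx$ is continuous in mean square, because $S\in L^2$. Hence

$$[Y,Y]_i-C_i\to p\cdot p!\,a_p^2:\!u^2\!:(h)\qquad\text{in }L^2 .$$

So $:\!u^2\!:$ is a function of $Y$. For $p=3$ we may then form $[\,:\!u^2\!:\,,Y]_i$ from the data. Only $m=2$ survives in (17), and the limit is $6a_3u(h)$. This proves (c). ∎

### D. Information gain

Between the two thresholds the evidence has no density, but Lemma 1 still controls posterior means. For $p\ge3$ we apply it twice per step.

*Proof of (d).* Use Fourier shells. Choose $\Delta'>0$ with $\Delta\le\Delta'<d/(4p-4)$, and put

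$$\tau_j=e^{\Delta'j},\qquad a=d/2-(2p-2)\Delta'>0 .$$

By (11),

$$\sigma_j\lesssim\tau_j,\qquad\varepsilon_j\lesssim\tau_j^{4-2p}e^{-aj}.\tag{18}$$

Let $t_M=N/(M+2)$ and $q_M=4-2/(M+1)$. Define

$$\beta_M=\max_{1\le m\le p-1}\sup_x\|:\!s_n^m\!:(x)\,-:\!s_M^m\!:(x)\|_{M,t_M,q_M},\qquad B_M=\max_{M<j\le n}\frac{\beta_j}{\tau_j},$$

with $B_n=0$. Write $\preceq$ for an inequality up to a factor $C(M+1)^C$, where $C$ is independent of $M$, $n$, the shell indices and the positions. We will show, for $M<n$, that

$$\beta_M\preceq\tau_M\,e^{-aM}(1+B_M).\tag{19}$$

*Preliminary bounds.* Fix $M$, and let $t'$ be the midpoint of $t_M$ and $t_{M+1}$. The differences $t_M-t'$, $t'-t_{M+1}$ and $1/q_M-1/q_{M+1}$ are all $\gtrsim(M+1)^{-2}$.

Let $M<j\le n$ and $t\ge t_{M+1}$, and let $U$ be an $\mathcal F_j$-measurable polynomial of degree at most $2p$. Monotonicity, Hölder's inequality and hypercontractivity give

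$$\|U\Psi\|_{M,t,q_M}\preceq\|U\|_2\,\|\Psi\|_{j,t_j,q_j}.\tag{20}$$

Splitting $R_n'=R_j'+(R_n'-R_j')$ gives

$$\|R_n'(y)\|_{j,t_j,q_j}\lesssim\tau_j^{p-1}+\beta_j\le\tau_j^{p-1}(1+B_M).\tag{21}$$

*The case $p=2$.* Apply Lemma 1 to $\psi_j(x)$, for which $U=1$. Then use (21) at the index $M+1$:

$$\|\psi_j(x)\|_{M,t_M,q_M}\preceq e^{-aj}\,\tau_{M+1}(1+B_M).$$

Summing over $j>M$ proves (19).

*The case $p\ge3$.* Now (18) gives $\varepsilon_i\tau_i^{p-1}\lesssim e^{-ai}$. Let $\Phi$ be a polynomial of degree at most $2p$ in the variables $\psi_i(x),\psi_i(y)$, $i\le n$. Suppose all its first partial derivatives have $L^2$ norm at most $\Gamma$. Apply Lemma 1 to $E_i\Phi$ for each $i>M$, and use (20) and (21) at the index $i$. Summing gives

$$\|\Phi-E_M\Phi\|_{M,t',q_M}\preceq\sum_{i>M}\varepsilon_i\,\Gamma\,\tau_i^{p-1}(1+B_M)\lesssim\Gamma(1+B_M).\tag{22}$$

Next fix $m\le p-1$ and $M<j\le n$. Lemma 1 gives

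$$\|:\!s_j^m\!:(x)\,-:\!s_{j-1}^m\!:(x)\|_{M,t_M,q_M}\preceq\varepsilon_j\sup_y\|UR_n'(y)\|_{M,t',q_M},\tag{23}$$

where, by (5),

$$U=m\sum_k\binom{m-1}k\frac{:\!s_{j-1}^{m-1-k}\!:(x)\;:\!\psi_j^k\!:(x)}{k+1}.$$

This polynomial has degree at most $p-2$ and $\|U\|_2\lesssim\tau_j^{p-2}$. Its first derivatives have norm $\lesssim\tau_j^{p-3}$.

Put $\Phi=UR_j'(y)$. Its first derivatives have $L^2$ norm $\lesssim\tau_j^{2p-4}$. We split

$$UR_n'(y)=U(R_n'-R_j')(y)+E\Phi+(E_M\Phi-E\Phi)+(\Phi-E_M\Phi)$$

and bound the four terms in $\|\cdot\|_{M,t',q_M}$.

1. By (20), the first is $\preceq\tau_j^{p-2}\beta_j\le\tau_j^{2p-4}B_M$. The last step uses $p\ge3$.
2. $U$ is orthogonal to the leading term $:\!s_j^{p-1}\!:(y)$ of $R_j'(y)$. Hence $|E\Phi|\lesssim\tau_j^{2p-4}$.
3. $E_M\Phi$ is a polynomial in $s_M(x)$ and $s_M(y)$. The Poincaré inequality and hypercontractivity give $\|E_M\Phi-E\Phi\|_4\lesssim\tau_M\tau_j^{2p-4}$.
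4. By (22), the last term is $\preceq\tau_j^{2p-4}(1+B_M)$.

By (18), the right side of (23) is therefore $\preceq e^{-aj}\tau_M(1+B_M)$. Summing over $j>M$ proves (19).

*Uniform bounds.* From (19),

$$1+B_{M-1}\le\big(1+C(M+1)^Ce^{-aM}\big)(1+B_M).$$

The product of these factors converges, and $B_{n-1}=0$. So $\beta_M\lesssim\tau_M$, uniformly in $n$. Since $t_M\le N/2$, we get for each fixed $M$

$$\sup_{n>M}\ \sup_x\|:\!s_n^m\!:(x)\|_{M,N/2,2}<\infty,\qquad m\le p-1.\tag{24}$$

Take $M=0$. For finitely many bounded continuous functions $w_a$ of finitely many data coefficients, (24) implies

$$\sum_aE\big[:\!s_n^m\!:(e_a)\,w_a(R_n+\xi)\big]\le C\Big(\sum_aE\,w_a(R_n+\xi)^2\Big)^{1/2}.$$

Both sides converge as $n\to\infty$, and duality gives (16).

*Mutual information.* Write $s_M=\sum_a\sqrt{P_a}\,z_ae_a$, a finite sum with standard normal $z_a$. Let $Y'$ consist of finitely many coefficients of $Y_N=R_n+W_N$, with conditional density $\pi(Y'|z)$. Put $f=E[R_n'\,|\,\mathcal F_M,Y_{N/2}]$ and $\zeta=W_N-W_{N/2}$. As in (6),

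$$\partial_{z_a}E[w(Y')|z]=\sqrt{P_a}\,E[\langle e_aR_n',\nabla w\rangle|z]=\frac{2\sqrt{P_a}}N\,E[\zeta(e_af)\,w(Y')|z].$$

So the score $\partial_{z_a}\log\pi$ is a conditional expectation of $(2\sqrt{P_a}/N)\,\zeta(e_af)$. We also have $\sum_aP_ae_a(x)^2=\sigma_M^2$. The Gaussian logarithmic Sobolev inequality, applied to the posterior of $z$, now gives

$$I(z;Y')\le\tfrac12E|\nabla_z\log\pi|^2\le\frac{\sigma_M^2}N\,E\|f\|_{L^2}^2 .$$

By (24), this is bounded uniformly in $n$ and in the number of coefficients. Lower semicontinuity gives $I(s_M;Y)<\infty$. ∎

For $p=2$, part (d) covers the whole range in which the response exists. This includes $d=3$, $\Delta=1/2$, the scaling of the three-dimensional free field. There (3) is a $\phi^4_3$-type Hamiltonian with a data-dependent mass.

## VII. SUMMARY AND OUTLOOK

For Gaussian signals, local responses and white noise, we have reduced the normalisability expected in [1] to a sufficient condition on one-point moments of the prior. Under this condition the unmodified truncated Hamiltonians give the correct continuum inference at any noise level, with an explicit error bound.

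For the log-normal and polynomial responses to the signals (10), the condition reaches the true threshold. A properly normalised joint law of signal and data therefore does not by itself imply normalisability. For a strongly biased log-normal field, or a cubic response to a rough enough signal, white noise of any strength can be removed exactly.

Three questions remain open:

- The behaviour at $b=b_c$ is not determined.
- For $d/(4p)\le\Delta<d/(4p-4)$ we prove cutoff-independent bounds, but not convergence of truncated posteriors in any weaker sense.
- Our truncations discard independent shells. Schemes that do not satisfy (1), such as point sampling on a lattice, need a further argument.

## APPENDIX A: NOTATION AND STANDARD FACTS

We write $F(h)=\int Fh\,dx$ for a field tested against $h$. The norm $\|\cdot\|_q$ refers to random variables, while $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$ refer to $\Omega$. Colons denote Wick ordering with respect to the prior, with constants treated as scalars. Constants in $\lesssim$ may depend on the model and on $N$, but not on cutoffs, shell indices or positions.

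**(A1) Covariance identity** [18]. With $X$, $g$ and $U_i$ as in (5), and for a bounded functional $\Psi$ of $\psi_j$ whose directional derivatives $D_h\Psi$ are continuous and have all moments,

$$\mathrm{Cov}(g(X),\Psi)=\sum_iE\big[U_i\,D_{c_j(x_i,\cdot)}\Psi\big].$$

This follows from the finite-dimensional identity by regressing $\psi_j$ on $X$.

**(A2) Entropy and estimation** [17]. For a finite-dimensional random vector $X$ with finite second moment, independent of a standard Brownian motion $W$,

$$\mathrm{KL}\big(\mathrm{law}(X+W_N)\,\|\,\mathrm{law}(W_N)\big)=\frac12\int_N^\infty E\big|E[X|X+W_t]\big|^2\,\frac{dt}{t^2}.$$

This is the relation between mutual information and mean square error, combined with $\mathrm{KL}=E|X|^2/(2N)-I(X;X+W_N)$.

**(A3) Gaussian inequalities** [7, 20, 21]. We use the Poincaré inequality, the logarithmic Sobolev inequality, and hypercontractivity in the form $\|U\|_q\le q^{m/2}\|U\|_2$ for polynomials of degree $m$ and $q\ge2$. The bounds (12) follow from the Dudley and Borell–TIS inequalities. The three fields there are smooth on the scale $e^{-n}$ and have variances $n$, $O(e^{2n})$ and $O(e^{nd})$.

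**(A4) Multiplicative chaos** [8, 11, 12]. For $\Delta=0$ and $0<b<\sqrt{2d}$, the martingales $R_j(h)$ converge in $L^1$. The limit is a singular measure that depends only on $s$ and almost surely charges every ball. For position-space shells it is carried by the points with $s_n(x)/n\to b$. In particular, for each $0<\alpha<\sqrt{2d}$, every ball almost surely contains a point with $s_n(x)/n\to\alpha$.
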